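# A Short Proof of the Priority Threshold for Two Reentrant Patients with Constant or Nondecreasing Service Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we revisit the threshold theorem of Liu, Lu, and Shi for one nurse and two reentrant patients with common deterministic durations. The theorem asserts that shortest-first is cheaper when the holding cost exponent lies below a threshold in $[0,1]$, and longest-first is cheaper above it. We give a half-page proof for constant service times and, more generally, for service times that are nondecreasing in the visit number. Rest times may be arbitrary. The proof computes the cost difference exactly and normalizes it to an increasing function. Some restriction on the durations is unavoidable: with unrestricted visit-dependent service times, which the original assumptions also allow, we show that the statement is false.

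## 1 INTRODUCTION

A hospitalized patient calls on a nurse many times and rests between calls. The nurse must therefore decide whether to favor patients who are close to discharge (the *shortest-first* rule) or those with many visits ahead (the *longest-first* rule). Liu, Lu, and Shi [4] study this choice when a patient with $r$ visits left incurs holding cost at rate $r^a$. Their main theorem, Theorem 3 of [4], concerns two patients with common deterministic durations. It states that the better rule changes at a threshold $\hat a\in[0,1]$.

The original argument orders the discharge times by an induction and a two-phase comparison, which fill an online companion. It then compares the costs separately at $a=0$ and $a=1$. Finally, it infers a unique crossing from the convexity of the two costs. This last step is incomplete, because two increasing convex functions can cross several times.

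In this paper, we compute the cost difference instead of bounding it. One induction step gives every waiting time, and one division makes the difference monotone in $a$. The existence, uniqueness, and location of the threshold then follow together. We use no result of [4].

The scope of the theorem needs care, since its hypothesis can be read in two ways. The first reading has one service time and one rest time, matching the stage-independent rates of the stochastic model in [4]. Under this reading we prove the theorem in full. The second reading, permitted by the online companion, lets the durations depend on the visit number. **Under this reading the theorem is false without a further assumption.** We give two counterexamples and prove the theorem whenever the service times of the visits common to both patients are nondecreasing. When the patients need different numbers of visits, no weaker condition on those service times alone is sufficient.

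Our work is closest to [4], whose proof is the only earlier one we know. From it we take the model and the ideas of exchanging the patients' roles, canceling the service costs, and testing $a=0$ and $a=1$. Our waiting time step is a recursion of Lindley's type [3]. Dividing an exponential sum by a suitable power is a classical device, familiar from Laguerre's treatment of Descartes' rule of signs [2]. The needy and content states come from the Erlang-R model [6]. Priority rules under reentrance are also studied in [1], for a two-class fluid model, and in [5], for flow shops with unit processing times. Their main results do not concern the stage-dependent cost $r^a$.

Section 2 describes the model. Section 3 presents the threshold theorem and its limits, and Section 4 concludes. Appendix A lists the notation, and Appendix B contains the proofs. The complete proof of the theorem is in B.1 and B.2.

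## 2 The Model

**System dynamics.** One nurse cares for two patients, and there are no further arrivals. Patient 1 needs $i$ visits and patient 2 needs $j$ visits, where $1\le i\le j$. Both are *needy* at time 0. For either patient, the $l$th service lasts $S_l>0$. After it she is discharged if this was her last visit. Otherwise she is *content* for a time $C_l>0$ and then becomes needy again. Service is non-preemptive, and the nurse does not idle while a patient waits. Durations may be any positive reals, and integer durations give the discrete-time model of [4].

**Two systems.** System $s_1$ (shortest-first) begins with patient 1, and system $s_2$ (longest-first) begins with patient 2. We call the patient served first the *leader* and the other the *follower*. A later choice arises only if both patients return at the same instant, in which case the leader goes first. No such tie occurs in Lemma 1, Theorem 2, or the examples.

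**Holding costs.** A needy patient with $r$ visits left, counting the current one, incurs cost at rate $r^a$, where $0\le a<\infty$. A content patient incurs no cost. At visit $l$, the rates of patients 1 and 2 are therefore $(i-l+1)^a$ and $(j-l+1)^a$. Let $c_m(a)$ be the total cost in $s_m$. The cost accrued during service is the same in both systems, so only waiting contributes to $c_1-c_2$.

**Threshold property.** The conclusion of Theorem 3 of [4] is that some $\hat a\in[0,1]$ satisfies
$$
c_1(a)\le c_2(a)\ \text{ for } a\le \hat a,\qquad c_2(a)\le c_1(a)\ \text{ for } a>\hat a .
$$
We call this the *threshold property*. The word "smaller" in [4] must be read weakly, as here, because the costs coincide when $i=j$.

## 3 Priority discipline decision problem

### 3.1 Constant or nondecreasing service times

We start from an exact expression for the cost difference. Write $S_0=w_0=0$ and $w_l=\max\{S_l-C_l,0\}$ for $l\ge1$.

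**Lemma 1.** Let $i<j$, and suppose that $S_{l+1}\ge\min\{S_l,C_l\}$ for $1\le l<i$. Then
$$
c_1(a)-c_2(a)=\sum_{l=1}^{i}(S_l-S_{l-1})\big[(j-l+1)^a-(i-l+1)^a\big]-w_i\,(j-i)^a. \tag{1}
$$

Formula (1) displays the tradeoff between the rules. At visit $l$, the follower waits $S_l-S_{l-1}$ longer than the leader, and shortest-first assigns this difference to the more expensive patient. In return, it avoids one wait of length $w_i$, which patient 2 incurs under longest-first while patient 1 completes her last visit.

**Theorem 2.** Suppose that $S_1\le\dots\le S_i$, with all other durations arbitrary. Then the threshold property holds. More precisely, $c_1=c_2$ if $i=j$. If $i<j$, there is a unique $\hat a\in[0,1)$ such that
$$
c_1(a)<c_2(a)\ \text{ for } a<\hat a,\qquad c_1(\hat a)=c_2(\hat a),\qquad c_2(a)<c_1(a)\ \text{ for } a>\hat a .
$$
Moreover, $\hat a=0$ exactly when $C_i\ge S_i$.

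With constant durations $S$ and $C$, only the first term of the sum in (1) remains, and
$$
c_1(a)-c_2(a)=S\,(j^a-i^a)-\max\{S-C,0\}\,(j-i)^a .
$$
For instance, $j=2i$ and $C\le S$ give $\hat a=\log_2(2-C/S)$. Thus every value in $[0,1)$ occurs as a threshold.

### 3.2 Unrestricted service times

We now explain why Theorem 2 needs a hypothesis on the durations. Nothing in this subsection is used in its proof.

The argument in [4] relies on a *swap identity* (Equation 2 there). It says that at each of the first $i$ visits, the leader's wait is the same in both systems, and so is the follower's. Our first example shows that this identity can fail and that the crossing can lie beyond 1.

**Example 1.** Let $i=2$, $j=3$, $(S_1,S_2,S_3)=(3,1,16)$, and $(C_1,C_2)=(3,1)$. The service intervals are as follows.

| System | Patient 1 | Patient 2 |
|---|---|---|
| $s_1$ | $[0,3],\ [6,7]$ | $[3,6],\ [9,10],\ [11,27]$ |
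| $s_2$ | $[3,6],\ [24,25]$ | $[0,3],\ [6,7],\ [8,24]$ |

In $s_1$, the only wait is that of patient 2 during $[0,3]$. In $s_2$, patient 1 waits during $[0,3]$ and $[9,24]$. Hence $c_1(a)-c_2(a)=3(3^a-2^a)-15$, and shortest-first is strictly cheaper for every $a<2$.

In the second example the patients alternate and the swap identity holds, yet no threshold exists at all.

**Example 2.** Let $i=26$ and $j=27$. Take $C_l=1$ for $l\le25$, $C_{26}=30$, $S_{27}=1$, and
$$
S_l-S_{l-1}=\begin{cases}6,&1\le l\le18,\\ -17,&19\le l\le24,\\ 12,&25\le l\le26.\end{cases}
$$
The service times rise to $S_{18}=108$, fall to $S_{24}=6$, and rise to $S_{26}=30$. Lemma 1 applies with $w_{26}=0$. The sum in (1) telescopes on each of the three ranges, so with $q=3^a$,
$$
\begin{aligned}
c_1(a)-c_2(a)&=6(27^a-9^a)-17(9^a-3^a)+12(3^a-1)\\
&=(q-1)(3q-4)(2q-3).
\end{aligned}
$$
Longest-first is strictly cheaper for $1<q<4/3$. Shortest-first is strictly cheaper for $4/3<q<3/2$, and longest-first again for $q>3/2$.

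In fact, any decrease among the first $i$ service times can be turned into a counterexample.

**Proposition 3.** Fix $i<j$ and $S_1,\dots,S_i$. The threshold property holds for every choice of the remaining durations if and only if $S_1\le\dots\le S_i$.

For completeness, we record what can be said without monotonicity. Parts (a) and (b) recover the two endpoint comparisons of [4]. Part (c) covers arbitrary service times when rests are long.

**Proposition 4.** Let $i<j$, and let the service times be arbitrary.

(a) We always have $c_1(0)\le c_2(0)$.

(b) If the swap identity holds, then $c_2(1)\le c_1(1)$.

(c) If $C_l\ge\max\{S_1,\dots,S_i\}$ for all $l\le i$, then the threshold property holds with $\hat a=0$.

## 4 Conclusions and Future Work

In this paper, we derive the two-patient threshold theorem from one exact formula when service times are constant or nondecreasing. The formula also identifies the threshold as the root of an explicit equation. With unrestricted visit-dependent service times, the crossing may lie beyond 1, or there may be several crossings. A natural next question is whether a single threshold persists with more patients or with random durations, as the simulations in [4] suggest.

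## A Notations

| Notation | Description |
|---|---|
| $i,\ j$ | Numbers of visits needed by patients 1 and 2 |
| $S_l$ | Length of the $l$th service, with $S_0=0$ |
| $C_l$ | Length of the rest after the $l$th service |
| $w_l$ | $\max\{S_l-C_l,0\}$, with $w_0=0$ |
| $c_m(a)$ | Total cost in system $s_m$ with exponent $a$ |

## B Proof

### B.1 Proof of Lemma 1

We claim that, in either system, the following holds at each visit $l\le i$:

> The leader waits $w_{l-1}$, the follower waits $w_{l-1}+S_l-S_{l-1}$, and the follower's service begins as the leader's ends.

This is clear for $l=1$. Assume it for $l$, and let $[t,t+S_l]$ be the follower's $l$th service. The follower cannot return before $t+S_l+C_l$. If the leader has another visit, she returns at $t+C_l$, so she waits $w_l$ and is served until $t+C_l+w_l+S_{l+1}$. If $l<i$, this completion time exceeds the follower's return time by
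$$
w_l+S_{l+1}-S_l=S_{l+1}-\min\{S_l,C_l\}\ge0 .
$$
The follower waits exactly this long and is served next, which proves the claim.

The same step with $l=i$ shows that in $s_2$, patient 2 waits $w_i$ at visit $i+1$, at cost rate $(j-i)^a$. There is no other waiting after visit $i$ in either system, because patient 1 has been discharged.

At visit $l\le i$, the common wait $w_{l-1}$ costs the same in both systems. The follower's additional $S_l-S_{l-1}$ is charged at rate $(j-l+1)^a$ in $s_1$ and at rate $(i-l+1)^a$ in $s_2$. Summing gives (1). ∎

### B.2 Proof of Theorem 2

If $i=j$, the two systems differ only in the patients' names. Let $i<j$, so that Lemma 1 applies. Put $x_l=(i-l+1)/(j-i)>0$, and divide (1) by $(j-i)^a$:
$$
f(a):=\frac{c_1(a)-c_2(a)}{(j-i)^a}=\sum_{l=1}^{i}(S_l-S_{l-1})\big[(1+x_l)^a-x_l^a\big]-w_i .
$$
For $x>0$, the function
$$
(1+x)^a-x^a=(1+x)^a\Big[1-\Big(\frac{x}{1+x}\Big)^a\Big]
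$$
is strictly increasing in $a\ge0$, since both factors are nonnegative and strictly increasing. It equals 0 at $a=0$ and 1 at $a=1$. The weights $S_l-S_{l-1}$ are nonnegative and sum to $S_i>0$. Hence $f$ is continuous and strictly increasing, with
$$
f(0)=-w_i\le0<\min\{S_i,C_i\}=S_i-w_i=f(1).
$$
It therefore has a unique zero $\hat a\in[0,1)$, is negative before it, and is positive after it. Finally, $\hat a=0$ exactly when $w_i=0$. ∎

### B.3 Proof of Propositions 3 and 4

We first note that, for arbitrary durations, *the leader finishes visit $l$ before the follower starts it*, for every $l\le i$. This holds for $l=1$. If they finish visit $l<i$ at times $t<t'$, then the leader starts visit $l+1$ by time $\max\{t+C_l,t'\}$. This precedes the follower's return at $t'+C_l$, which completes the induction.

*Proof of Proposition 3.* Sufficiency is Theorem 2. For necessity, let $k<i$ be the first index with $S_{k+1}<S_k$, and choose
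$$
0<\varepsilon<\min\{S_k-S_{k+1},S_1,\dots,S_i\}.
$$
Set $C_l=S_k$ for $l\le k$, $C_l=\varepsilon$ for $l>k$, and $S_l=L$ for $l>i$.

In $s_1$, patient 1 leaves before patient 2 starts visit $i$. The total waiting time is thus at most $2(S_1+\dots+S_i)$, whatever $L$ is.

In $s_2$, the induction in B.1 applies through visit $k$. If the leader ends visit $k$ at time $t$, the follower ends it at $t+S_k$ and returns at $t+2S_k$. The leader starts visit $k+1$ at $t+S_k$ and starts visit $k+2$ at
$$
t+S_k+S_{k+1}+\varepsilon<t+2S_k .
$$
So her visit $k+2$ precedes the follower's visit $k+1$. From then on, her rests are shorter than the follower's services. Until she is discharged, she is therefore served between any two services of the follower. Consequently her visit $i+1$, of length $L$, precedes the follower's visit $i$.

Patient 1 thus leaves $s_2$ after time $L$, although her own durations do not depend on $L$. Her waiting time tends to infinity with $L$, and her cost rate is at least 1. For large $L$ we get $c_1(2)<c_2(2)$, which rules out a threshold in $[0,1]$. ∎

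*Proof of Proposition 4.* (a) In terms of leader and follower, the systems evolve identically until the leader finishes visit $i$. After that, nobody waits in $s_1$. At $a=0$, all waiting has the same cost rate.

(b) Let $d>0$ be the time in $s_2$ between the leader's and the follower's completions of visit $i$. It equals the follower's total wait minus the leader's over the first $i$ visits. At $a=1$, the patients' cost rates at each of these visits differ by $j-i$. By the swap identity, these visits contribute $(j-i)d$ to $c_1(1)-c_2(1)$. The only other waits are those of patient 2 in $s_2$ after visit $i$. They lie within the interval of length $d$ and have cost rate at most $j-i$.

(c) Put $M_0=0$ and $M_l=\max\{S_1,\dots,S_l\}$. At visit 1, the follower waits $M_1$ and finishes $M_1$ after the leader. Suppose she finishes visit $l\le i$ a time $M_l$ after the leader. Since $C_l\ge M_l$, the leader does not wait at her next visit, if there is one. If $l<i$, the follower returns $M_l$ after the leader does and waits $\max\{S_{l+1}-M_l,0\}=M_{l+1}-M_l$. She starts before the leader's next return, because $C_{l+1}\ge M_{l+1}$, and finishes $M_{l+1}$ after the leader. By induction, (1) holds with $M_l-M_{l-1}$ in place of $S_l-S_{l-1}$ and without its last term. This expression is zero at $a=0$ and positive for $a>0$. ∎
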